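\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bT}{\mathbb T}
\newcommand{\mN}{\bar m_N}
\newcommand{\ut}{\underline t}
\newcommand{\Acl}{A^{\rm cl}}
\newcommand{\bAcl}{\bar A^{\rm cl}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks

\title{Exact and $o(1/N)$ Decentralized Nash Equilibria\\ When the Diffusion Identifies the Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct decentralized policies with Nash error below order $1/N$ in three classes of games whose diffusion depends on the population. Players observe only their own type and state, while a deviator may observe everything. For scalar states with an uncontrolled, analytic, uniformly elliptic variance depending on type, state and empirical mean, we give an identifiability condition under which one state path determines the empirical law of all types and states. If the variance is monotone in the mean, the condition does not involve $N$ and is necessary for $N\ge3$. Entropy-regularized games with such a variance, compact actions, bounded data and a $C^2$ terminal cost have one decentralized policy that is an exact Nash equilibrium for every type profile. We then show that sampling the own state with step $o(1/N)$ gives Nash error $o(1/N)$ in two homogeneous models. The first is a nonlinear game on the torus with a smooth master equation, in which the variance is the convolution of the empirical law with an analytic kernel having no zero Fourier coefficient. The second is the exploratory linear-quadratic game with nonzero action and mean loadings in the diffusion, under a sign condition and a nondegeneracy condition.
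\end{abstract}

\section{Introduction}

A mean field policy responds to the limiting population. The actual population differs from it by fluctuations of size $N^{-1/2}$, and a player who sees them can gain an amount of order $1/N$. We ask whether this error is forced by decentralization, that is, by the requirement that each player use only its own type and state history.

Decentralized approximate equilibria are the basic output of mean field game theory \cite{HMC06,LL07}; see \cite{DT26} for recent qualitative results. Huang and Yang \cite{HY21} obtain the rate $O(1/N)$ against full-information deviations in homogeneous linear-quadratic (LQ) games. Liu \cite{Liu26} proves this rate for entropy-regularized LQ games with continuous types. He also shows that it is attained by the mean field policy when mean-state costs vanish and both the action and the empirical mean enter the diffusion. Exact finite-player equilibria are available when all states are observed \cite{Fri72,CDLL19}, and in models where deviations are decentralized as well \cite{WZFL23,LM26}.

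The mean loading in Liu's diffusion has a second effect: it places the population in the quadratic variation of each player's state. In filtering, it is known that signal-dependent observation noise confines the signal to a level set of the noise coefficient \cite{JL97,CKX09}. Here one scalar path must determine $N-1$ hidden states and $N-1$ unknown types, which affect its variance only through their mean. The inference must also remain valid when another player deviates.

We prove three results. Theorem~\ref{thm:rec} reconstructs the whole population from one path, for scalar states with an uncontrolled analytic variance satisfying an identifiability condition. For variances monotone in the mean and $N\ge3$, the condition is necessary and sufficient. Theorem~\ref{thm:exact} deduces exact decentralized equilibria in the corresponding bounded nonlinear games, for every $N\ge2$ and every horizon. Types are private, and no type law or mean field fixed point is needed. These results use continuous observation. Theorem~\ref{thm:sample} shows that finitely many observations already remove the $1/N$ term: any sampling step $o(1/N)$ suffices. It covers homogeneous nonlinear games with an identifying convolution kernel and a smooth master equation. It also covers the one-type case of Liu's model under Assumption~\ref{ass:LQ}, including parameters for which his lower bound holds.

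The algebraic step in the reconstruction, Lemma~\ref{lem:alg}, is a one-generator variant of a theorem of Dzhumadil'daev and Ismailov on symmetrized Novikov products \cite{DI26}; we give a direct proof. The sampled policies use the cosine statistic of Todorov and Tauchen \cite{TT12}. The value gaps follow \cite{Liu26} in the LQ case and \cite{CDLL19} in the nonlinear case.

Section~\ref{sec:game} specifies the games. Section~\ref{sec:rec} reconstructs the population, and Section~\ref{sec:exact} constructs exact equilibria. Section~\ref{sec:sample} treats sampled observations. Section~\ref{sec:concl} lists what remains open.

\section{Game and Information}\label{sec:game}

\paragraph{Notation.}
We write $\mathcal H(\pi)=-\int\pi\log\pi$ for entropy and $D_{\rm KL}$ for relative entropy. The norm of $L^p(\bP)$ is $\|\cdot\|_p$, and $\|Z\|_*^2=\bE\int_0^T|Z_t|^2dt$. Lipschitz continuity in a measure refers to the distance $W_1$. Constants $K$ may change from line to line.

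Fix $T>0$, $\beta\ge0$ and $\gamma>0$. There are $N\ge2$ players, driven by independent Brownian motions $W^j$ and starting from a common point $x_0$. Their types $\theta^N=(\theta_1,\dots,\theta_N)$ lie in a compact Euclidean set $\Theta$. Put
\[
\mN=\frac1N\sum_jX^j,\qquad \mu^N=\frac1N\sum_j\delta_{X^j},\qquad
\rho^N=\frac1N\sum_j\delta_{(\theta_j,X^j)}.
\]

A \emph{decentralized policy} is a Borel map $\phi$ assigning to player $j$ the control $\phi(t,\theta_j,X^j_{\cdot\wedge t})$. It is \emph{$h$-sampled} if it uses the path only at the times $t_n=nh\le t$. We write $\ut$ for the last such time.

A \emph{deviation} of player $i$ is any progressively measurable control, on a filtered space carrying the Brownian motions and a solution of the state equations in which the opponents use $\phi$. It is subject to the integrability conditions below and may depend on all types and histories. With $J_i(\phi)$ the cost when everyone uses $\phi$, the Nash error is
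\[
\varepsilon_N(\phi;\theta^N)=\max_i\Bigl(J_i(\phi)-\inf_{\text{deviations of }i}J_i\Bigr).
\]
We omit $\theta^N$ when there is one type.

\subsection{The Mean Model}

States are scalar. Controls are densities $\pi_{j,t}$ on a compact interval $\mathbb A$, and
\begin{align}
dX^j&=\int b(t,\theta_j,X^j,\rho^N,u)\,\pi_{j,t}(du)\,dt+\sqrt{a_{\theta_j}(X^j,\mN)}\,dW^j,\label{eq:mean-model}\\
J_i&=\bE\Bigl[\int_0^Te^{-\beta t}\Bigl(\int f(t,\theta_i,X^i,\rho^N,u)\,\pi_{i,t}(du)-\gamma\mathcal H(\pi_{i,t})\Bigr)dt+e^{-\beta T}g(\theta_i,X^i_T,\rho^N_T)\Bigr].\notag
\end{align}

\begin{assumption}\label{ass:reg}
Each $a_\theta$ is positive and real analytic on $\bR^2$. Its derivatives of all orders $\ge0$ are continuous in $(\theta,x,m)$, and $a$, $1/a$, $\nabla a$ are bounded. The functions $b,f,g$ are bounded and Borel. As a function of the state vector, the terminal cost is bounded in $C^2(\bR^N)$, uniformly in the types.
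\end{assumption}

\begin{assumption}[Identifiability]\label{ass:id}
\emph{(a)} For each $\theta$ and $s\ne s'$, the functions $x\mapsto a_\theta(x,s+x/N)$ and $x\mapsto a_\theta(x,s'+x/N)$ differ.

\emph{(b)} If $a_\theta(x+p,m)=a_{\theta'}(x,m)$ for all $x,m$, then $\theta=\theta'$ and $p=0$.
\end{assumption}

If $a_\theta$ is monotone in $m$, then (a) says only that $a_\theta$ depends on $m$. Indeed, equality of the two functions forces $\partial_ma_\theta=0$ on an open strip. Both assumptions on $a$ hold for
\[
a_\theta(x,m)=1+\epsilon\bigl(\tanh m+(1+\theta)\tanh x\bigr),\qquad \Theta=[0,1],\quad 0<\epsilon<1/3,
\]
which is arbitrarily close to a constant.

\subsection{The Kernel Model}

There is one type. States lie in $\bR^d$, all data are periodic, and $\mu^N$ is read on the torus $\bT^d$. Controls satisfy $\|u^j\|_*<\infty$, and
\begin{align}
dX^j&=u^jdt+\sqrt{(k*\mu^N)(X^j)}\,dW^j,\label{eq:kernel-model}\\
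J_i&=\bE\Bigl[\int_0^Te^{-\beta t}\bigl(\tfrac12|u^i|^2+f(X^i,\mu^N)\bigr)dt+e^{-\beta T}g(X^i_T,\mu^N_T)\Bigr].\notag
\end{align}
Entropy regularization would only add a constant here, after optimizing over densities with a given mean. Let $\delta U/\delta\mu$ be the flat derivative and $D_\mu U=\nabla_y(\delta U/\delta\mu)$. The master equation is $U(T,\cdot,\cdot)=g$ and
\begin{multline}\label{eq:master}
\partial_tU-\beta U+\tfrac12(k*\mu)(x)\Delta_xU-\tfrac12|\nabla_xU|^2+f\\
+\int\Bigl[\tfrac12(k*\mu)(y)\operatorname{div}_yD_\mu U(t,x,\mu,y)-\nabla_xU(t,y,\mu)\cdot D_\mu U(t,x,\mu,y)\Bigr]\mu(dy)=0.
\end{multline}

\begin{assumption}\label{ass:K}
The kernel $k$ is positive and real analytic on $\bT^d$, and none of its Fourier coefficients vanishes. Equation \eqref{eq:master} has a solution $U$ with $\partial_tU$ continuous. This solution and its flat derivatives up to order three have jointly continuous spatial derivatives of all orders.
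\end{assumption}

A nonnegative constant plus any positive multiple of a heat kernel is an admissible $k$. As in \cite{DLR19}, solvability of the master equation is a hypothesis. Every smooth $U$ defines costs $f,g$ for which it holds.

\subsection{The Linear-Quadratic Model}

This is the game of \cite{Liu26} with one type. Controls are densities on $\bR$, with mean $u^j$ and variance $v^j$, such that $\bE\int_0^T((u^j)^2+v^j+|\mathcal H(\pi_{j,t})|)dt<\infty$. The dynamics and costs are
\begin{align}
dX^j&=(AX^j+\bar A\mN+Bu^j)dt+\sqrt{(\sigma+CX^j+\bar C\mN+Du^j)^2+D^2v^j}\,dW^j,\label{eq:LQ-model}\\
J_i&=\bE\int_0^Te^{-\beta t}\Bigl(\tfrac Q2(X^i)^2+\tfrac{\bar Q}2\mN^2+\tfrac R2((u^i)^2+v^i)-\gamma\mathcal H(\pi_{i,t})\Bigr)dt\notag\\
&\quad+e^{-\beta T}\bE\Bigl[\tfrac H2(X^i_T)^2+\tfrac{\bar H}2\mN(T)^2\Bigr].\notag
\end{align}

\begin{assumption}\label{ass:LQ}
We have $B\ne0$, $\sigma,Q,R,H>0$, $\bar Q,\bar H\ge0$, and
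\[
D\bar C\ne0,\qquad C(C+\bar C)\ge0,\qquad CR\ne BDH.
\]
\end{assumption}

The sign condition is the one that gives a unique mean field fixed point on every horizon in \cite[Proposition~3.1]{Liu26}. If also $\beta>0$ and $\bar Q=\bar H=0$, the mean field policy has Nash error at least a positive multiple of $\gamma/N$ \cite[Proposition~5.1]{Liu26}.

\section{Reconstruction of the Population}\label{sec:rec}

A \emph{system} consists of a type vector and a solution of
\[
dX^j=b^j_t\,dt+\sqrt{a_{\theta_j}(X^j,\mN)}\,dW^j,\qquad X^j_0=x_0,
\]
with arbitrary bounded progressively measurable drifts $b^j$.

\begin{theorem}\label{thm:rec}
Let Assumption~\ref{ass:reg} hold. Under Assumption~\ref{ass:id} there is a Borel map $\Psi$, depending only on $a$ and $N$, such that in every system, almost surely,
\begin{equation}\label{eq:rec}
\rho^N_t=\Psi(t,\theta_i,X^i_{\cdot\wedge t})\qquad\text{for all }0<t\le T\text{ and all }i.
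\end{equation}
Conversely, if $N\ge3$ and every $a_\theta$ is monotone in $m$, such a map exists only if Assumption~\ref{ass:id} holds.
\end{theorem}

The proof takes repeated covariations. These give the mean, and then a family of sums over the opponents that is large enough to separate their terms.

\subsection{Observable Functions}

Fix $i$, and write $m=N^{-1}\sum_jx_j$ and $a_j=a_{\theta_j}(x_j,m)$. Call a real function $F(\theta^N,x)$ \emph{observable} if there is a Borel map $\psi$ such that, in every system, almost surely, $F(\theta^N,X_t)=\psi(t,\theta_i,X^i_{\cdot\wedge t})$ for all $t>0$. Let $\mathcal O$ consist of the observable functions whose $x$-derivatives of all orders are jointly continuous. It is an algebra containing $x_i$, and it is closed under division by its nonvanishing elements.

\begin{lemma}\label{lem:obs}
\emph{(i)} If $F,G\in\mathcal O$, then $\Gamma(F,G):=\sum_ja_j\,\partial_jF\,\partial_jG\in\mathcal O$.

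\emph{(ii)} If $F\not\equiv0$ is real analytic on $\bR^N$, then $F(X_t)\ne0$, $dt\otimes\bP$-a.e., in every system.

\emph{(iii)} Let $F_1,F_2,\dots\in\mathcal O$, let $\mathbf F=(\theta_i,F_1,F_2,\dots)$, and let $G$ be continuous. Suppose that in every system, $dt\otimes\bP$-a.e., $G$ is constant on the fibre of $\mathbf F$ through $(\theta^N,X_t)$. Then $G$ is observable.
\end{lemma}

\begin{proof}
(i) Put $Z=F(\theta^N,X)$. Until $X$ leaves a ball, $Z$ has bounded It\^o coefficients. For the stopped process, the sums of squared increments over the level-$n$ partition of a dyadic interval therefore approximate the quadratic variation with $L^2$ error $O(2^{-n/2})$. By Borel--Cantelli and localization, the sums converge almost surely on all dyadic intervals in $(0,T]$. Difference quotients over the last dyadic interval before $t$ then give the continuous density $\Gamma(F,F)(\theta^N,X_t)$. These operations are Borel and do not depend on the system. Polarization gives (i).

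(ii) The occupation formula gives $\int\mathbf 1_{\{Z=0\}}d\langle Z\rangle=0$ for $Z=F(X)$. Since all $a_j>0$, we get $\nabla F(X_t)=0$ a.e.\ on $\{F(X_t)=0\}$. By iteration, all derivatives of $F$ vanish at $X_t$ a.e.\ on this set. By analyticity the set is null.

(iii) The map $\mathbf F$ is continuous on a $\sigma$-compact metric space. Measurable selection on each compact piece gives a Borel right inverse on its image. Composing this inverse with $G$ gives a map $\psi$ that represents $G(\theta^N,X_t)$ for $dt\otimes\bP$-a.e.\ point. By continuity, the averages of $\psi$ over $[t-1/n,t]$ converge to $G(\theta^N,X_t)$ for every $t>0$.
\end{proof}

\subsection{Generation of the Moments}

Let $\mathcal P=\bR[z_0,z_1,\dots]$. Let $\mathsf d$ be the derivation with $\mathsf dz_k=z_{k+1}$, and put $\mathsf Dp=\mathsf dp+z_0p$.

\begin{lemma}\label{lem:alg}
Let $\mathcal M\subset\mathcal P$ be a linear subspace containing $1$. Suppose that $p,q\in\mathcal M$ implies $\mathsf Dp\in\mathcal M$ and $\mathsf Dp\,\mathsf Dq\in\mathcal M$. Then $\mathcal M=\mathcal P$.
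\end{lemma}

\begin{proof}
Give $z_k$ weight $k+1$, so that $\mathsf d$ and $\mathsf D$ raise weight by one. Let $n\ge1$ and suppose that $\mathcal M$ contains all polynomials of weight below $n$. If $p,q$ are homogeneous with weights adding to $n-2$, then
\[
p\,\mathsf d\mathsf Dq=\mathsf D(p\,\mathsf Dq)-\mathsf Dp\,\mathsf Dq\in\mathcal M.
\]
Thus $\mathcal M$ contains the weight-$n$ part of the homogeneous ideal $I$ generated by all $\mathsf d\mathsf Dq$. The identities
\[
\mathsf d\mathsf D1=z_1,\qquad \mathsf d\mathsf Dz_k=z_{k+2}+z_1z_k+z_0z_{k+1}\quad(k\ge0)
\]
show by induction that $z_k\in I$ for every $k\ge1$. The only remaining monomial of weight $n$ is $z_0^n=\mathsf D(z_0^{n-1})-\mathsf d(z_0^{n-1})$, and $\mathsf d(z_0^{n-1})\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
\emph{The mean.} By Lemma~\ref{lem:obs}(i), $a_i=\Gamma(x_i,x_i)\in\mathcal O$, and $\partial_iF=\Gamma(F,x_i)/a_i\in\mathcal O$ for all $F\in\mathcal O$. Put $S=\sum_{j\ne i}x_j$. The values of $x_i$ and of all $\partial_i^na_i$ determine the analytic function $y\mapsto a_{\theta_i}(y,(S+y)/N)$. Together with $\theta_i$ they determine $S$, by Assumption~\ref{ass:id}(a). Lemma~\ref{lem:obs}(iii) gives $S,m\in\mathcal O$.

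\emph{Freezing the mean.} Use $m$ and $(x_j)_{j\ne i}$ as coordinates. The coordinate derivatives are $\partial_m=N\partial_i$ and $\partial_j-\partial_i$. The algebra $\mathcal O$ is closed under $\partial_m$ and under
\begin{align*}
\Gamma_0(F,G)&:=\sum_{j\ne i}a_j(\partial_j-\partial_i)F\,(\partial_j-\partial_i)G\\
&=\Gamma(F,G)-\partial_mF\,\Gamma(m,G)-\partial_mG\,\Gamma(F,m)+\partial_mF\,\partial_mG\,\Gamma(m,m).
\end{align*}

\emph{The moments.} Substitute the functions $z_k=(a\partial_x)^k\partial_xa$ of $(\theta,x,m)$ for the variables of $\mathcal P$, and set
\[
[p]=\sum_{j\ne i}(a\,p)(\theta_j,x_j,m).
\]
Under this substitution $\mathsf d=a\partial_x$, so $\partial_x(ap)=\mathsf Dp$. Hence
\[
\Gamma_0(S,S)=[1],\qquad\Gamma_0(S,[p])=[\mathsf Dp],\qquad\Gamma_0([p],[q])=[\mathsf Dp\,\mathsf Dq].
\]
Lemma~\ref{lem:alg} applies to $\{p:[p]\in\mathcal O\}$. Consequently $\partial_m^r[p]\in\mathcal O$ for every $p\in\mathcal P$ and $r\ge0$.

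\emph{Separation.} Call a configuration $(\theta^N,x)$ regular if the numbers $z_0(\theta_j,x_j,m)$, $j\ne i$, are distinct. By Assumption~\ref{ass:id}(b), each $a_\theta$ depends on $x$. Being positive, it is not affine in $x$. The difference of two of these numbers is thus a nonzero analytic function of our coordinates. By Lemma~\ref{lem:obs}(ii), $(\theta^N,X_t)$ is regular a.e.

Take a regular configuration and a second one, marked by primes, with the same $\theta_i$, $x_i$, $m$ and the same $\partial_m^r[p]$ for all $r$ and all monomials $p$. By analyticity, the sums $[p]$ still agree when $m$ is replaced by any $\tilde m$, the opponents' states being fixed. For $\tilde m$ near $m$, the first configuration stays regular.

For such $\tilde m$, the choices $p=z_0^n$ show that the two finitely supported measures $\sum_{j\ne i}a_j\delta_{z_{0,j}}$ have the same moments, and hence coincide. The first has $N-1$ atoms. There is therefore a bijection $\tau$ of the opponents that matches both $z_0$ and $a$. The choices $p=z_0^nz_k$ show that $\tau$ matches every $z_k$. Now $z_k$ equals $a^k\partial_x^{k+1}a$ plus a polynomial in lower derivatives, and $a>0$. Thus $\tau$ matches all $x$-derivatives of $a$, and
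\[
a_{\theta_j}(x_j+y,\tilde m)=a_{\theta'_{\tau(j)}}(x'_{\tau(j)}+y,\tilde m)\qquad(y\in\bR,\ j\ne i).
\]
One bijection occurs for uncountably many $\tilde m$. For it, the identity extends to all $\tilde m$. Assumption~\ref{ass:id}(b) gives $(\theta_j,x_j)=(\theta'_{\tau(j)},x'_{\tau(j)})$, so the two empirical laws coincide.

By Lemma~\ref{lem:obs}(iii), $\int\varphi\,d\rho^N$ is observable for every bounded continuous $\varphi$. A countable determining family of such $\varphi$ gives $\Psi$. By relabelling, the same map works for every $i$.

\emph{Necessity.} If (a) fails, monotonicity implies that some $a_\theta$ does not depend on $m$. Give player $1$ this type and zero drift. Changing the other drifts from $0$ to $1$ leaves $X^1$ unchanged but changes $\bE\mN(t)$. This contradicts \eqref{eq:rec}.

Suppose that (b) fails for some $(\theta,p)\ne(\theta',0)$. Take zero drifts, $\theta_2=\theta$ and $\theta_3=\theta'$. The martingale $X^2-X^3$ has quadratic variation rate bounded below, so it hits $p$ before $T/2$ with positive probability. From that time on, replace $(X^2,X^3)$ by $(X^3+p,X^2-p)$ and exchange the increments of $W^2$ and $W^3$. This gives another system with the same $\mN$ and the same $X^1$. Its empirical law differs from the original one whenever $X^2-X^3\ne p$, which holds at almost every later time by Lemma~\ref{lem:obs}(ii). Again \eqref{eq:rec} is impossible.
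\end{proof}

\section{Exact Equilibria with Private Types}\label{sec:exact}

\begin{theorem}\label{thm:exact}
In the mean model, let Assumptions~\ref{ass:reg} and~\ref{ass:id} hold for a given $N\ge2$. There is a decentralized policy $\phi$ such that, for every $\theta^N\in\Theta^N$, the state equations under $\phi$ have a pathwise unique strong solution and
\[
\varepsilon_N(\phi;\theta^N)=0.
\]
\end{theorem}

\begin{proof}
We first construct a full-information equilibrium by the classical method \cite{Fri72}, keeping track of symmetry and of measurability in the types. Write $b_j,f_j,g_j$ for the data of player $j$ as functions of the state vector. Put
\[
\mathsf H_j(t,x,p)=-\gamma\log\int_{\mathbb A}e^{-(pb_j+f_j)/\gamma}du,\qquad
\pi_j^p(u)=e^{(\mathsf H_j-pb_j-f_j)/\gamma}.
\]
For every density $\pi$,
\begin{equation}\label{eq:gibbs}
\int(pb_j+f_j)\,d\pi-\gamma\mathcal H(\pi)=\mathsf H_j+\gamma D_{\rm KL}(\pi\|\pi_j^p).
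\end{equation}
Also $\partial_p\mathsf H_j=\int b_j\,d\pi_j^p$ is bounded and Lipschitz in $p$. Let $\mathcal L=\partial_t+\frac12\sum_ja_j\partial_{jj}-\beta$. The Nash system is
\begin{equation}\label{eq:nash}
\mathcal LV_i+\mathsf H_i(t,x,\partial_iV_i)+\sum_{j\ne i}\partial_p\mathsf H_j(t,x,\partial_jV_j)\,\partial_jV_i=0,\qquad V_i(T)=g_i.
\end{equation}

We use the linear theory for bounded, Lipschitz, uniformly elliptic coefficients \cite[Chapter~IV]{LSU68}. For bounded Borel $F$ and $g\in C_b^2$, the problem $\mathcal LV+F=0$, $V(T)=g$, has a bounded solution given by the Feynman--Kac formula. It lies in $W^{1,2}_{p,\rm loc}$ for all finite $p>1$, and
\[
\|\nabla V(t)\|_\infty\le K\|g\|_{C^2}+K\int_t^T(s-t)^{-1/2}\|F(s)\|_\infty ds.
\]
The nonlinearity in \eqref{eq:nash} is locally Lipschitz in the gradients and has linear growth. Compose it with the projection of the gradients onto a ball. Picard iteration then contracts in $\sup_te^{-\lambda(T-t)}\|\nabla V(t)\|_\infty$ for large $\lambda$. Linear growth and the singular Gronwall inequality bound the limiting gradient independently of the radius and of the types. For a large radius the projection is inactive, and we obtain a solution of \eqref{eq:nash}.

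Start the iteration at zero. Every iterate is Borel in $(\theta^N,t,x)$ and commutes with relabelling the players, so the limit has the same properties. Hence the density $\pi_i^{\partial_iV_i}$ is a Borel function $\Phi(t,\theta_i,x_i,\rho^N)$, with $\Phi$ independent of $i$. Extend $\Phi$ by the uniform density to arguments that do not come from a configuration. Define
\[
\phi(t,\theta,\mathbf x)=\Phi\bigl(t,\theta,\mathbf x_t,\Psi(t,\theta,\mathbf x)\bigr).
\]

Any solution of \eqref{eq:mean-model}, under any controls, is a system in the sense of Section~\ref{sec:rec}. By \eqref{eq:rec}, $\phi$ and $\Phi$ prescribe the same controls along it at all $t>0$. Thus the equations under $\phi$ and under $\Phi$ have the same solutions, with or without a deviator. When everyone uses $\Phi$, the drift is bounded, Borel and Markov, and the diffusion is bounded, Lipschitz and uniformly elliptic. Such an equation has a pathwise unique strong solution \cite{Ver81}.

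For any deviation of player $i$, the It\^o--Krylov formula \cite[Section~2.10]{Kry80}, the bound on $\nabla V_i$, and \eqref{eq:gibbs} give
\[
J_i-V_i(0,x_0,\dots,x_0)=\gamma\bE\int_0^Te^{-\beta t}D_{\rm KL}\bigl(\pi_{i,t}\|\Phi(t,\theta_i,X^i_t,\rho^N_t)\bigr)dt.
\]
The right side is nonnegative and vanishes when player $i$ uses $\phi$.
\end{proof}

\section{Performance with Sampled Observations}\label{sec:sample}

\begin{theorem}\label{thm:sample}
Consider the kernel model under Assumption~\ref{ass:K}, or the LQ model under Assumption~\ref{ass:LQ}. If $h_N>0$ and $Nh_N\to0$, there are $h_N$-sampled decentralized policies $\phi_N$ with
\[
\lim_{N\to\infty}N\varepsilon_N(\phi_N)=0.
\]
\end{theorem}

We bound the Nash error by the squared error in tracking a full-information feedback, and then construct a tracking policy in each model. Throughout, $h=h_N\le1/N$, and constants do not depend on $N$. Subscripts on constants mark dependence on the parameters of a policy.

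\subsection{The Reference Feedback and Its Value Gap}

Both models have the form
\[
dX^j=\mathsf b(X^j,\mu^N,w^j)dt+\mathsf s(X^j,\mu^N,w^j)dW^j
\]
with globally Lipschitz $\mathsf b,\mathsf s$. Here $w=u$ in \eqref{eq:kernel-model}, and $w=(u,\sqrt v)$ in \eqref{eq:LQ-model}, where $\mathsf s$ is the norm of an affine vector. Under sampled policies these equations are solved uniquely, one sampling interval at a time.

\begin{proposition}\label{prop:gap}
For all large $N$ there are a feedback $\alpha(t,x,\mu)$ and a number $V_0$ with the following property. Put $\zeta^j=w^j-\alpha(t,X^j,\mu^N)$. In the LQ model, suppose that the opponents of $i$ use the variance prescribed by $\alpha$. Then
\begin{equation}\label{eq:gap}
J_i=V_0+\mathcal K_i+\frac1N\bE\int_0^Te^{-\beta t}\Bigl(\sum_j\zeta^j\cdot\Xi_{ij}(t,X^i,X^j,\mu^N,\zeta^j)+r(t,X^i,\mu^N)\Bigr)dt.
\end{equation}
The functions $\alpha,\Xi_{ij},r$ are Lipschitz with linear growth, uniformly in $t,N,i,j$. We have $\mathcal K_i\ge\|\zeta^i\|_*^2/K$. The bound $\mathcal K_i\le K\|\zeta^i\|_*^2$ holds in the kernel model, and in the LQ model when player $i$ uses Gaussian densities with the prescribed variance.
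\end{proposition}

\begin{proof}
\emph{Kernel model.} Take $\alpha=-\nabla_xU$. Apply It\^o's formula to $e^{-\beta t}U(t,X^i,\mu^N)$ and use \eqref{eq:master}. This gives \eqref{eq:gap} with $\mathcal K_i=\frac12\bE\int_0^Te^{-\beta t}|\zeta^i|^2dt$, $\Xi_{ij}=D_\mu U(t,X^i,\mu^N,X^j)$ and
\[
r=(k*\mu)(x)\,(\operatorname{div}_xD_\mu U)(t,x,\mu,x)+\frac12\int(k*\mu)(y)\operatorname{tr}D^2_{\mu\mu}U(t,x,\mu,y,y)\,\mu(dy).
\]
Assumption~\ref{ass:K} gives the Lipschitz bounds.

\emph{LQ model.} We construct the symmetric full-information equilibrium. With $\epsilon=1/N$, take
\[
V_i=\tfrac12P_1x_i^2+P_2x_im+\tfrac12P_3m^2+\tfrac12\epsilon^2P_4\sum_jx_j^2+\eta_1x_i+\eta_2m+\eta_0.
\]
Put $\tilde P=P_1+2\epsilon P_2$, $p=\partial_{ii}V_i=\tilde P+\epsilon^2(P_3+P_4)$ and $\widehat R=R+D^2p$. If $\widehat R>0$, the Hamiltonian of player $i$ is minimized by the Gaussian $\pi_i^*$ with variance $v^*=\gamma/\widehat R$ and mean $u_i^*=-\kappa x_i-\bar\kappa m-\kappa_0$, where
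\begin{gather*}
\widehat R\kappa=B(P_1+\epsilon P_2+\epsilon^2P_4)+DpC,\qquad
\widehat R\bar\kappa=B(P_2+\epsilon P_3)+Dp\bar C,\\
\widehat R\kappa_0=B(\eta_1+\epsilon\eta_2)+Dp\sigma.
\end{gather*}
Set $\Acl=A-B\kappa$, $\bAcl=\bar A-B\bar\kappa$, $c=C-D\kappa$ and $\bar c=\bar C-D\bar\kappa$. The quadratic terms of the Nash system match if
\begin{align*}
\beta P_1-\dot P_1&=2\Acl P_1+\tilde Pc^2+Q+R\kappa^2,\\
\beta P_2-\dot P_2&=\bAcl P_1+(2\Acl+\bAcl)P_2+\tilde Pc\bar c+R\kappa\bar\kappa,\\
\beta P_3-\dot P_3&=2\bAcl(P_2+\epsilon P_4)+2(\Acl+\bAcl)P_3+\tilde P\bar c^2\\
&\quad+\epsilon(P_3+P_4)(2c\bar c+\bar c^2)+\bar Q+R\bar\kappa^2,\\
\beta P_4-\dot P_4&=2\Acl P_4+c^2(P_3+P_4),
\end{align*}
with terminal values $(H,0,\bar H,0)$.

At $\epsilon=0$, the functions $P=P_1$ and $\Pi=P_1+P_2$ have terminal value $H$ and solve
\begin{align*}
\beta P-\dot P&=(2A+C^2)P-\frac{(B+DC)^2P^2}{\widehat R}+Q,\\
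\beta\Pi-\dot\Pi&=\Bigl(2A+\bar A-\frac{BDP(2C+\bar C)}{\widehat R}\Bigr)\Pi-\frac{B^2\Pi^2}{\widehat R}+Q+\frac{RPC(C+\bar C)}{\widehat R}.
\end{align*}
In backward time each vector field is positive at zero and is bounded above by an affine function on the positive half-line. Thus first $P$, and then $\Pi$, is positive and exists on $[0,T]$. The equations for $P_3,P_4$ are then linear. By continuous dependence on $\epsilon$, the full system has a solution on $[0,T]$ with $\widehat R\ge R/2$ for large $N$. The linear terms give a linear system for $(\eta_1,\eta_2)$, and the constant term then determines $\eta_0$. All coefficients converge in $C^1([0,T])$ as $N\to\infty$, and the limits are analytic in time.

Take $\alpha=(u^*,\sqrt{v^*})$. Square-integrable controls give $\bE\sup_t|X_t|^2<\infty$. By the Burkholder--Davis--Gundy (BDG) inequality, the stochastic integral in It\^o's formula for $e^{-\beta t}V_i$ is a martingale. We obtain \eqref{eq:gap} with $r=0$, $\Xi_{ii}=0$ and
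\[
\mathcal K_i=\gamma\bE\int_0^Te^{-\beta t}D_{\rm KL}(\pi_{i,t}\|\pi_i^*)dt.
\]
For $j\ne i$, identify $\zeta^j$ with its first component, the second being zero. Then
\[
\Xi_{ij}=NB\,\partial_jV_i+ND\,\partial_{jj}V_i\bigl(\sigma+CX^j+\bar C\mN+Du_j^*+\tfrac12D\zeta^j\bigr),
\]
which is affine with bounded coefficients. Finally, Gaussians maximize entropy at fixed variance, and $z^2-1-2\log z\ge(z-1)^2$. Hence
\[
\gamma D_{\rm KL}(\pi_{i,t}\|\pi_i^*)\ge\tfrac12\widehat R\bigl((u^i-u_i^*)^2+(\sqrt{v^i}-\sqrt{v^*})^2\bigr),
\]
with equality for Gaussians of variance $v^*$.
\end{proof}

\subsection{From Tracking Error to Nash Error}

A deviator might profit by distorting the opponents' estimates. The following property limits this effect. Let $X,X'$ be It\^o processes started at $x_0$ and driven by the same Brownian motion, with square-integrable coefficients $(\mathsf b,\mathsf s)$ and $(\mathsf b',\mathsf s')$. Put
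\[
\Lambda(t)=\bE\int_0^t(|\mathsf b-\mathsf b'|^2+|\mathsf s-\mathsf s'|^2)ds.
\]
Call a policy \emph{$L$-stable} if its controls along any such pair are square integrable and satisfy $\bE|w_t-w_t'|^2\le L\Lambda(t)$. For the normalized increments $\mathsf I_n(X)=(X_{t_{n+1}}-X_{t_n})/\sqrt h$, It\^o's isometry and Doob's inequality give
\begin{equation}\label{eq:incr}
\bE\sup_{s\le t}|X_s-X'_s|^2+h\sum_{t_{n+1}\le t}\bE|\mathsf I_n(X)-\mathsf I_n(X')|^2\le K\Lambda(t).
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $\phi$ be a sampled $L$-stable policy, Gaussian with variance $v^*$ in the LQ model. Let $e_N=\|\zeta^j\|_*$ when everyone uses $\phi$, and suppose $e_N\le1$. For $N\ge K_L$,
\[
\varepsilon_N(\phi)\le Ke_N^2+K_LN^{-2},
\]
where $K$ does not depend on $L$.
\end{lemma}

\begin{proof}
Fix a deviation of player $i$. Construct the run in which everyone uses $\phi$ with the same Brownian motions, and mark it by primes. Let $\Lambda_j$ be the above quantity for $X^j,X'^j$, and put $\Lambda_*=\max_{j\ne i}\Lambda_j$. Then
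\[
\bE W_1(\mu^N_t,\mu'^N_t)^2\le K\bigl(\Lambda_*(t)+N^{-2}\Lambda_i(t)\bigr).
\]
Stability gives $\Lambda_*(t)\le K_L\int_0^t(\Lambda_*+N^{-2}\Lambda_i)ds$, so $\Lambda_*\le K_LN^{-2}\Lambda_i$. For large $N$ we thus have $\Lambda_*\le\Lambda_i$. Put $s=\|\zeta^i\|_*+e_N$. Since $w^i=\alpha+\zeta^i$ in both runs,
\[
\Lambda_i(t)\le Ks^2+K\int_0^t\Lambda_i,\qquad\text{and so}\qquad\Lambda_i(T)\le Ks^2.
\]
It follows that $\|\zeta^j-\zeta'^j\|_*\le K_Ls/N$ for $j\ne i$, while $\|\zeta^i-\zeta'^i\|_*\le s$. For large $N$,
\[
\|\Xi_{ij}-\Xi'_{ij}\|_*+\|r-r'\|_*\le Ks.
\]
Linear growth and $e_N\le1$ give $\|\Xi_{ij}'\|_*\le K$. Subtract the two instances of \eqref{eq:gap}, writing $\zeta\Xi-\zeta'\Xi'=(\zeta-\zeta')\Xi+\zeta'(\Xi-\Xi')$. We obtain
\[
J_i(\phi)-J_i\le Ke_N^2-K^{-1}\|\zeta^i\|_*^2+Ke_Ns+K_L(s+s^2)/N.
\]
For large $N$, Young's inequality bounds this by $Ke_N^2+K_LN^{-2}$.
\end{proof}

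The next estimate explains the condition $Nh\to0$: the statistical error is of order $\sqrt h$, while the fluctuations are of order $N^{-1/2}$.

\begin{lemma}\label{lem:cos}
Let $p\ge2$ and let $dZ=\mathsf b_tdt+\mathsf s_tdW$ be scalar, with $\|\mathsf b_t\|_p\le K_0$ and $\|\mathsf s_t-\mathsf s_{\ut}\|_p\le K_0\sqrt h$. Let $\chi_n$ be known at time $t_n$, with $|\chi_n|\le K_0$. Then
\[
\sup_{t\le T}\Bigl\|h\sum_{t_{n+1}\le t}\chi_n\bigl(\cos\mathsf I_n(Z)-e^{-\mathsf s_{t_n}^2/2}\bigr)\Bigr\|_p\le K\sqrt h,
\]
where $K$ depends only on $K_0,p,T$.
\end{lemma}

\begin{proof}
By BDG, $\|\mathsf I_n(Z)-\mathsf s_{t_n}\mathsf I_n(W)\|_p\le K\sqrt h$. Replacing $\mathsf I_n(Z)$ by $\mathsf s_{t_n}\mathsf I_n(W)$ therefore changes the expression by at most $K\sqrt h$. After this replacement the summands are bounded martingale differences. Burkholder's inequality gives the bound $Kh\sqrt{T/h}$.
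\end{proof}

\subsection{Tracking in the Kernel Model}

\begin{proposition}\label{prop:trackK}
Under Assumption~\ref{ass:K}, suppose $Nh_N\to0$. For each $M\ge1$ there are $h_N$-sampled policies, stable with a constant independent of $N$, such that $\limsup_NNe_N^2\le K/M^2$.
\end{proposition}

\begin{proof}
Let $\mu_t$ be the law of the McKean--Vlasov equation with drift $\alpha(t,x,\mu_t)$, variance $k*\mu_t$ and initial point $x_0$. Write $\bar\alpha(t,x)$ and $\bar a(t,x)$ for this drift and variance. Put $\xi_t=\sqrt N(\mu^N_t-\mu_t)$, and let $|\xi|$ be its norm in $H^{-s}(\bT^d)$ for a fixed $s>d/2+1$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\alpha(t,X^j,\mu^N)=\bar\alpha(t,X^j)+\frac{\ell^j_t}{\sqrt N}+O\Bigl(\frac{|\xi_t|^2}N\Bigr),\qquad
\ell^j_t=\Bigl\langle\xi_t,\frac{\delta\alpha}{\delta\mu}(t,X^j_t,\mu_t,\cdot)\Bigr\rangle.
\end{equation}
We shall estimate $\ell^j$ uniformly over the class $\mathcal C_M$ of all control profiles
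\begin{equation}\label{eq:class}
u^j_t=\bar\alpha(t,X^j_{\ut})+N^{-1/2}\hat\ell^j_t,\qquad\hat\ell^j\text{ progressive},\quad|\hat\ell^j|\le M.
\end{equation}
Uniformity will allow us to feed the estimates back into the controls. Assume $N\ge M^2$.

\emph{Moments.} Couple the $X^j$ with independent McKean--Vlasov copies $\bar X^j$ driven by $W^j$. The map $x\mapsto\delta_x$ is bounded and Lipschitz into $H^{-s}$. Burkholder's inequality in this Hilbert space gives, for $p\ge2$,
\[
\bE|\xi_t|^p\le K_p\bigl(1+N^{p/2}\max_j\bE|X^j_t-\bar X^j_t|^p\bigr).
\]
The coefficients of $X^j$ and $\bar X^j$ differ by at most
\[
K\bigl(|X^j_t-\bar X^j_t|+|X^j_t-X^j_{\ut}|+N^{-1/2}(|\xi_t|+|\hat\ell^j_t|)\bigr).
\]
Since $Nh\le1$, BDG and Gronwall give
\begin{equation}\label{eq:xi}
\bE|\xi_t|^p\le K_p\Bigl(1+\max_j\bE\int_0^t|\hat\ell^j|^pds\Bigr),
\end{equation}
with $K_p$ independent of $M$.

For a smooth test function $\chi$, the drift of $\langle\xi,\chi\rangle$ is
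\[
\langle\xi,\bar\alpha\cdot\nabla\chi+\tfrac12\bar a\Delta\chi\rangle+\tfrac12\langle\mu^N,(k*\xi)\Delta\chi\rangle+\frac1{\sqrt N}\sum_j(u^j-\bar\alpha(t,X^j))\cdot\nabla\chi(X^j),
\]
and its quadratic variation rate is at most $K\|\nabla\chi\|_\infty^2$. Fix a player and write $X$ for its state, with coordinates $X^{(l)}$. For a multi-index $q$, put $Y^q_t=(\partial^qk*\xi_t)(X_t)$. By the last display, It\^o's formula and \eqref{eq:xi}, the drift and quadratic variation rate of $Y^q$ are bounded in every $L^p$, uniformly over $t$, $N$ and $\mathcal C_M$. Writing $\mathbf e_l$ for a unit multi-index, we also have
\begin{equation}\label{eq:cov}
\frac d{dt}\langle Y^q,X^{(l)}\rangle=(k*\mu^N)(X)\bigl(Y^{q+\mathbf e_l}-N^{-1/2}\partial^{q+\mathbf e_l}k(0)\bigr).
\end{equation}

\emph{The data.} With $\bar a_n=\bar a(t_n,X_{t_n})$, the player computes
\[
\Sigma_t=2\sqrt N\,h\sum_{t_{n+1}\le t}\bigl(1-e^{\bar a_n/2}\cos\mathsf I_n(X^{(1)})\bigr).
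\]
The true variance at $t_n$ is $\bar a_n+N^{-1/2}Y^0_{t_n}$. Lemma~\ref{lem:cos} and Taylor's formula give
\begin{equation}\label{eq:data}
\sup_t\Bigl\|\Sigma_t-\int_0^tY^0_sds\Bigr\|_2\le K_M\bigl(\sqrt{Nh}+N^{-1/2}\bigr).
\end{equation}
Put $\mathcal D_t=(X_{\ut},\Sigma_t)$, with $\mathcal D_t=\mathcal D_0$ for $t<0$. An \emph{estimator} is a process $\Phi(t,\mathcal D_{t-\tau_1},\dots,\mathcal D_{t-\tau_r})$, where $\tau_1,\dots,\tau_r\ge0$ and $\Phi$ is bounded, Borel, and Lipschitz in the data uniformly in $t$. Neither $\Phi$ nor the lags may depend on $N$ or on the controls. Call a process \emph{estimable} if it is a limit of estimators for the pseudometric
\[
\operatorname{dist}(Z,Z')=\limsup_{N\to\infty}\,\sup_{\mathcal C_M}\,\bE\int_0^T1\wedge|Z_t-Z'_t|\,dt.
\]
Limits and time lags of estimable processes are estimable. So is any continuous function of time and finitely many estimable processes. Indeed, those processes are bounded outside a set of asymptotically small measure, and on a compact set the function can be approximated by a bounded Lipschitz one.

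\emph{The derivatives.} By truncation and \eqref{eq:data}, $X$ and $\int_0^\cdot Y^0ds$ are estimable. Each $Y^q$ is uniformly $\frac12$-H\"older in time in $L^p$. Backward difference quotients therefore show that $Y^0$ is estimable.

Suppose that $Y^q$ is estimable. For $t\ge\tau$, let $s_0<\dots<s_n$ divide $[t-\tau,t]$ equally. It\^o's product formula, the moment bounds and \eqref{eq:cov} give
\[
\Bigl\|\frac1\tau\sum_{r=1}^n(Y^q_{s_r}-Y^q_{s_{r-1}})(X^{(l)}_{s_r}-X^{(l)}_{s_{r-1}})-\bar a(t,X_t)Y^{q+\mathbf e_l}_t\Bigr\|_2\le K_{M,q}\bigl(n^{-1/2}+\tau^{1/2}+N^{-1/2}\bigr).
\]
Since $\bar a$ is continuous and positive, $Y^{q+\mathbf e_l}$ is estimable. By induction every $Y^q$ is estimable.

The functions $\partial^qk$ span a dense subspace of $H^s$. To see this, suppose that $\vartheta\in H^{-s}$ annihilates all $\partial^qk(-\,\cdot)$. The analytic function $k*\vartheta$ then has all derivatives zero at the origin, so it vanishes. The Fourier condition gives $\vartheta=0$.

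The functions $z\mapsto(\delta\alpha/\delta\mu)(t,x,\mu_t,x-z)$ depend continuously on $(t,x)\in[0,T]\times\bT^d$ in $H^s$. Their orthogonal projections onto $\operatorname{span}\{\partial^qk:|q|\le n\}$ thus converge uniformly in $(t,x)$. By \eqref{eq:xi}, $\ell$ is a limit of finite sums $\sum_qp_q(t,X_t)Y^q_t$ with continuous $p_q$. Hence $\ell$ is estimable.

\emph{Closing the loop.} Let $\mathrm p_M$ be the projection onto the ball of radius $M$. Choose an estimator of $\ell$. Let each player evaluate it on its own data, apply $\mathrm p_M$, and use the result as $\hat\ell^j$ in \eqref{eq:class}. This is a sampled policy whose profile lies in $\mathcal C_M$. For a sufficiently accurate estimator,
\[
\limsup_N\bE\int_0^T|\hat\ell^j-\mathrm p_M\ell^j|^4dt\le M^{-4}.
\]
Since $|\mathrm p_M\ell^j|\le|\ell^j|\le K|\xi|$, \eqref{eq:xi} and Gronwall give $\sup_t\bE|\xi_t|^4\le K$ for large $N$, with $K$ independent of $M$. Therefore
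\[
\|\ell^j-\mathrm p_M\ell^j\|_*^2\le M^{-2}\bE\int_0^T|\ell^j|^4dt\le K/M^2.
\]
By \eqref{eq:taylor}, $\sqrt Ne_N\le\|\hat\ell^j-\ell^j\|_*+K(\sqrt{Nh}+N^{-1/2})$, which gives the stated bound.

Finally, the factor $N^{-1/2}$ in \eqref{eq:class} cancels the factor $\sqrt N$ in $\Sigma$. The summands of $\Sigma$ are Lipschitz in $(X_{t_n},\mathsf I_n)$. Cauchy--Schwarz and \eqref{eq:incr} give stability with a constant independent of $N$.
\end{proof}

\subsection{Tracking in the Linear-Quadratic Model}

Only the mean must now be estimated. However, the player's action enters its variance, and the variance is insensitive to the mean when the affine loading vanishes. We use a recursive filter.

\begin{proposition}\label{prop:trackLQ}
Under Assumption~\ref{ass:LQ}, suppose $Nh_N\to0$. For each $\lambda\ge1$ there are $h_N$-sampled Gaussian policies with variance $v^*$, stable with a constant independent of $N$, such that $\lim_{\lambda\to\infty}\limsup_NNe_N^2=0$.
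\end{proposition}

\begin{proof}
Let $\dot\nu=(\Acl+\bAcl)\nu-B\kappa_0$, $\nu(0)=x_0$. Put $S=\mN-\nu$ and $\omega=D^2v^*>0$. Player $j$ keeps an estimate $\hat S^j$ of $S$, constant on sampling intervals and initially zero. It uses variance $v^*$ and mean
\[
u^j_t=-\kappa X^j_{\ut}-\bar\kappa(\nu+\hat S^j_t)-\kappa_0.
\]
At $t_n$ it forms the predicted loading $y^j=\sigma+CX^j+\bar C(\nu+\hat S^j)+Du^j$. The update is
\[
\hat S^j_{t_{n+1}}=\hat S^j_{t_n}+\lambda h\,\bar C\tanh(y^j_{t_n})\Bigl(e^{-((y^j_{t_n})^2+\omega(t_n))/2}-\cos\mathsf I_n(X^j)\Bigr).
\]
The increment is $\lambda h$ times a bounded Lipschitz function of $(X^j_{t_n},\hat S^j_{t_n},\mathsf I_n(X^j))$. The discrete Gronwall inequality and \eqref{eq:incr} give stability with a constant $K_\lambda$.

Let everyone use this policy. Write $O_\lambda(\cdot)$ for bounds that hold in every $L^p$, uniformly in time. Since $|\hat S^j|\le2\lambda T|\bar C|$, the states are $O_\lambda(1)$ and Lemma~\ref{lem:cos} applies. Put $E^j=S-\hat S^j$ and $\bar E=N^{-1}\sum_jE^j$. Then
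\begin{align}
\zeta^j&=\bar\kappa E^j+O_\lambda(\sqrt h),\label{eq:zeta}\\
dS&=\bigl((\Acl+\bAcl)S+B\bar\kappa\bar E+O_\lambda(\sqrt h)\bigr)dt+\frac1N\sum_j\mathsf s^jdW^j.\label{eq:S}
\end{align}
The true variance at a sampling time is $(y^j+\bar CE^j)^2+\omega$. Lemma~\ref{lem:cos} gives
\begin{equation}\label{eq:filter}
\hat S^j_t=\lambda\int_0^tF^j_{\underline s}\,ds+O_\lambda(\sqrt h),\qquad
F=\bar C\tanh(y)\,e^{-\omega/2}\bigl(e^{-y^2/2}-e^{-(y+\bar CE)^2/2}\bigr).
\end{equation}
Taylor's formula gives $|F|\le K|E|$ and $|F-\iota E|\le KE^2$, where
\[
\iota=\bar C^2y\tanh(y)\,e^{-(y^2+\omega)/2}\in[0,K].
\]
We extend $\iota^j$ as a constant on each sampling interval. By \eqref{eq:S}, \eqref{eq:filter}, BDG and Gronwall, $S$ and $E^j$ are $O_\lambda(N^{-1/2})$. In particular $\zeta^j\to0$ in $L^4$. For large $N$, the fourth moments of $X^j$ and $\mathsf s^j$ are therefore bounded independently of $\lambda$.

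Put $\tilde S=\sqrt NS$ and $\tilde E^j_t=\sqrt N\bigl(S_t-\lambda\int_0^t\iota^jE^jds\bigr)$. By \eqref{eq:filter},
\[
\tilde E^j=\sqrt NE^j+O_\lambda(\sqrt{Nh}+N^{-1/2}).
\]
Thus, with errors tending to zero in $L^4$ at fixed $\lambda$,
\begin{align*}
d\tilde S&=\Bigl((\Acl+\bAcl)\tilde S+\frac{B\bar\kappa}N\sum_j\tilde E^j+o(1)\Bigr)dt+\frac1{\sqrt N}\sum_j\mathsf s^jdW^j,\\
d\tilde E^j&=\bigl(-\lambda\iota^j\tilde E^j+o(1)\bigr)dt+d\tilde S.
\end{align*}
Apply It\^o's formula to $\tilde S^4+(\tilde E^j)^4$ and drop the nonpositive term containing $\lambda$. Exchangeability and Gronwall give $\sup_t\bE[\tilde S^4+(\tilde E^j)^4]\le K$ for large $N$, with $K$ independent of $\lambda$. It\^o's formula for $(\tilde E^j)^2$ then gives $\lambda\bE\int_0^T\iota^j(\tilde E^j)^2dt\le K$. Splitting according to the size of $\iota^j$ yields
\begin{equation}\label{eq:split}
\|\tilde E^j\|_*^2\le K\lambda^{-1/2}+K\bigl((dt\otimes\bP)\{\iota^j\le\lambda^{-1/2}\}\bigr)^{1/2}.
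\end{equation}

As $N\to\infty$, the coefficients converge and $S,\zeta^j\to0$. Hence $X^j$ converges in $L^2$, uniformly in time, to the diffusion $X^\infty$ with the limiting feedback and mean. This limit does not depend on $\lambda$. The predicted loading converges to
\[
y^\infty=cX^\infty+\bar c\nu+\sigma-D\kappa_0,
\]
with the limiting coefficients. Its quadratic variation rate is at least $c^2\omega$. The function $c$ is analytic and
\[
c(T)=\frac{CR-BDH}{R+D^2H}\ne0.
\]
The occupation formula gives $y^\infty\ne0$, and so $\iota^\infty>0$, $dt\otimes\bP$-a.e. The limit superior in $N$ of the measure in \eqref{eq:split} is at most $(dt\otimes\bP)\{\iota^\infty\le\lambda^{-1/2}\}$, which tends to zero as $\lambda\to\infty$. Equation \eqref{eq:zeta} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $\eta>0$. Proposition~\ref{prop:trackK} or~\ref{prop:trackLQ} gives policies with $\limsup_NNe_N^2\le\eta$ and a stability constant independent of $N$. Lemma~\ref{lem:transfer} gives $\limsup_NN\varepsilon_N\le K\eta$, with $K$ independent of $\eta$. A diagonal choice as $\eta\downarrow0$ gives $\phi_N$.
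\end{proof}

\section{Conclusions}\label{sec:concl}

In the three models considered, decentralization does not force a Nash error of order $1/N$. Under the identifiability condition, continuous observation of one's own state gives exact equilibria in the mean model, even with private types. In the homogeneous kernel and LQ models, under the stated assumptions, a sampling step $o(1/N)$ gives error $o(1/N)$.

We have not determined the optimal error as a function of $N$ and $h$, nor shown that $Nh\to0$ is necessary. The LQ game with both heterogeneous types and controlled diffusion also remains open. There a deviator can alter the quadratic variation of the empirical mean, on which the reconstruction of Section~\ref{sec:rec} relies.

\end{document}
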